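\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\R}{\mathbb{R}}

\title{The Elliptical Potential Lemma as a Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the Generalized Elliptical Potential Lemma of Carpentier, Vernade and Abbasi-Yadkori, for all exponents and with the same constants. A pigeonhole argument bounds the total mass that the vectors place on eigenvalues below a given level, and integrating over the level gives the result. Besides the spectral theorem, the only matrix fact needed is that an orthogonal projection does not increase length.
\end{abstract}

\section{Introduction}

A positive definite matrix $M$ defines an elliptical potential $\|u\|_M^2=u^\top Mu$. In online regression and linear bandits, the regret is controlled by sums of such potentials, where $M$ is the inverse of a growing covariance matrix. The Elliptical Potential Lemma bounds these sums, and is usually proved with determinants \citep[Chapter~19]{lattimore2020}. \citet{carpentier2020} extended it to every power $p>0$ of the inverse. They track the eigenvalues one at a time, using the inequalities of Weyl and von Neumann.

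The shortest earlier route that we know comes from adaptive gradient methods. It uses Klein's inequality \citep[Theorem~2.11]{carlen2010}: for $F$ concave and differentiable on $(0,\infty)$, and $A,B$ positive definite,
\begin{equation}
\label{eq:klein}
\tr\big(F'(B)(B-A)\big)\le \tr F(B)-\tr F(A).
\end{equation}
One takes $F'(y)=y^{-p}$, telescopes, and applies Jensen's inequality to the final spectrum. This telescoping appears in \citet{hazan2007} for $p=1$ and in \citet{duchi2011} for $p=1/2$, and \citet{gupta2017} give a general follow-the-leader version. Recent variants are in \citet[Lemma~3.3]{gratton2026} and \citet{zhu2026}.

In this note we remove both Klein's inequality and the Jensen step. The model is a fact about $d$-armed bandits: there are at most $dn$ pulls that leave the pulled arm with a count of at most $n$. Lemma~\ref{lem:pigeon} shows that this holds for arbitrary vectors, with no loss in the constant. It involves no exponent, and its proof needs no convexity, no matrix calculus and no matching between two spectra. The exponent enters only afterwards, in a scalar integral.

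The ingredients have precedents. The telescoping is borrowed from the works above. The one-step estimate is an elementary form of the maximum principle of \citet{fan1949}. It can also be read as \eqref{eq:klein} for the piecewise linear function $F(y)=\min(y,x)$, where it only says that certain weights lie in $[0,1]$. \citet{auer2002} already splits the spectrum at a fixed level in his analysis of \textsc{LinRel}, and the integration over levels is the usual layer-cake formula. The elliptical potential \emph{count} lemma (\citealp[Exercise~19.3]{lattimore2020}; \citealp[Lemma~4]{kim2021}) is similar in spirit, but it thresholds the potentials rather than the eigenvalues. We have not seen Lemma~\ref{lem:pigeon}, or the resulting proof, in earlier work.

\section{Setting and problem}

Fix $\lambda>0$ and vectors $u_1,\ldots,u_T\in\R^d$ with $\|u_t\|_2\le 1$. For $1\le t\le T+1$, set
\[
V_t=\lambda I+\sum_{s=1}^{t-1}u_su_s^\top .
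\]
These matrices are symmetric and their eigenvalues are at least $\lambda$. The problem is to bound $\sum_{t=1}^T\|u_t\|_{V_{t+1}^{-p}}$ for $p>0$.

For a level $x\ge\lambda$, let $\Pi_t(x)$ be the orthogonal projection onto the span of the eigenvectors of $V_t$ with eigenvalue at most $x$, and define
\[
N(x)=\sum_{t=1}^T\|\Pi_{t+1}(x)\,u_t\|_2^2 .
\]
When the $u_t$ are standard basis vectors, viewed as arms, $N(\lambda+n)$ is the number of pulls considered in the introduction.

\subsection{Main result}

The three bounds in \eqref{eq:main} below are Proposition~1 of \citet{carpentier2020}.

\begin{proposition}[Generalized Elliptical Potential Lemma]
\label{prop:main}
For every $p>0$,
\begin{equation}
\label{eq:squares}
\sum_{t=1}^T\|u_t\|_{V_{t+1}^{-p}}^2\le d\int_\lambda^{\lambda+T/d}x^{-p}\,dx .
\end{equation}
Consequently,
\begin{equation}
\label{eq:main}
\sum_{t=1}^T\|u_t\|_{V_{t+1}^{-p}}\le
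\begin{cases}
\sqrt{\dfrac{Td}{\lambda^{p-1}(p-1)}} & \text{if } p>1,\\[3ex]
\sqrt{Td\log\left(\dfrac{T+d\lambda}{d\lambda}\right)} & \text{if } p=1,\\[3ex]
\sqrt{\dfrac{d^p}{1-p}\,T\,(T+d\lambda)^{1-p}} & \text{if } p<1.
\end{cases}
\end{equation}
\end{proposition}

The last bound also holds at $p=0$, where the sum is at most $T$. We prove the proposition in Section~\ref{sec:proof}, and the one lemma it needs in Section~\ref{sec:technical}.

\subsection{Discussion on the optimality of the bound}

For $d=1$ and $p>1$, \citet{carpentier2020} show that the order $\sqrt T$ cannot be improved. Raising all the eigenvalues in small steps shows that the constant is optimal too, in every dimension. This is not used in the proof of Proposition~\ref{prop:main}.

\begin{lemma}
Let $p>1$, $d\ge1$, $\lambda>0$ and $c<1$. For arbitrarily large $T$, there are $u_1,\ldots,u_T$ in the unit ball of $\R^d$ such that
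\[
\sum_{t=1}^T\|u_t\|_{V_{t+1}^{-p}}\ge c\,\sqrt{\frac{Td}{\lambda^{p-1}(p-1)}} .
\]
\end{lemma}

\begin{proof}
Fix $L>\lambda$ and put $J=\int_\lambda^Lx^{-p}\,dx$. Choose $\lambda=x_0<\cdots<x_n=L$ so that $x^{-p}$ has integral $J/n$ on each $[x_{k-1},x_k]$. Then
\[
x_{k-1}^pJ/n\le x_k-x_{k-1}\le \delta:=L^pJ/n,
\]
and $\delta\le1$ for large $n$. For $k=1,\ldots,n$, play each standard basis vector once, scaled by $\sqrt{x_k-x_{k-1}}$. Each of these $T=nd$ rounds has
\[
\|u_t\|^2_{V_{t+1}^{-p}}=(x_k-x_{k-1})\,x_k^{-p}\ge(1+\delta/\lambda)^{-p}J/n,
\]
so the sum of the norms is at least $(1+\delta/\lambda)^{-p/2}\sqrt{TdJ}$. Take $L$ large, so that $J$ is close to $\lambda^{1-p}/(p-1)$, and then $n$ large, so that $\delta$ is close to $0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:main}}
\label{sec:proof}

\begin{proof}
Lemma~\ref{lem:pigeon} below gives $N(x)\le d(x-\lambda)$. Also $N(x)\le T$, since each of its terms is at most $1$. Applying the identity $y^{-p}=\int_y^\infty px^{-p-1}\,dx$ to each eigenvalue $y$ of $V_{t+1}$, we get
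\[
V_{t+1}^{-p}=\int_\lambda^\infty\Pi_{t+1}(x)\,px^{-p-1}\,dx .
\]
Therefore
\begin{align*}
\sum_{t=1}^T\|u_t\|_{V_{t+1}^{-p}}^2
&=\int_\lambda^\infty N(x)\,px^{-p-1}\,dx\\
&\le\int_\lambda^\infty\min\{d(x-\lambda),T\}\,px^{-p-1}\,dx
=d\int_\lambda^{\lambda+T/d}x^{-p}\,dx,
\end{align*}
where the last step is an integration by parts whose boundary terms vanish. This is \eqref{eq:squares}.

The last expression is at most $d\lambda^{1-p}/(p-1)$ if $p>1$, equals $d\log(1+T/(d\lambda))$ if $p=1$, and is at most $d(\lambda+T/d)^{1-p}/(1-p)$ if $p<1$. The Cauchy--Schwarz inequality $\sum_ta_t\le(T\sum_ta_t^2)^{1/2}$ now gives \eqref{eq:main}.
\end{proof}

\section{Technical Result}
\label{sec:technical}

Think of the eigenvalues as $d$ containers of height $x$, initially filled to height $\lambda$. Each term of $N(x)$ is paid for by the room that remains in them.

\begin{lemma}[Pigeonhole principle]
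\label{lem:pigeon}
For every $x\ge\lambda$, we have $N(x)\le d(x-\lambda)$.
\end{lemma}

\begin{proof}
Let $M_t=xI-V_t$, and let the room $r_t\ge0$ be the sum of the nonnegative eigenvalues of $M_t$. Fix $t$ and write $\Pi=\Pi_{t+1}(x)$. This projection selects exactly the nonnegative eigenvalues of $M_{t+1}$, so
\[
\tr(\Pi M_{t+1})=r_{t+1}.
\]
Write $M_t=\sum_im_iv_iv_i^\top$ with $v_1,\ldots,v_d$ orthonormal. Since $0\le\|\Pi v_i\|_2^2\le1$,
\[
\tr(\Pi M_t)=\sum_{i=1}^dm_i\|\Pi v_i\|_2^2\le r_t .
\]
As $M_t-M_{t+1}=u_tu_t^\top$, subtracting gives $\|\Pi u_t\|_2^2\le r_t-r_{t+1}$. Summing over $t$, we obtain $N(x)\le r_1=d(x-\lambda)$.
\end{proof}

\section{Conclusions}

All three regimes of the Generalized Elliptical Potential Lemma, including the classical case $p=1$, come from integrating the single bound $N(x)\le\min\{d(x-\lambda),T\}$. Neither the power function nor the rank of the updates matters. The same proof applies to any nonincreasing $C^1$ function $f$ that vanishes at infinity, with $-f'(x)$ in place of $px^{-p-1}$. It also applies to positive semidefinite increments $X_t$ of trace at most $1$, with $\tr(\Pi X_t)$ in place of $\|\Pi u_t\|_2^2$. In that generality it gives
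\[
\sum_{t=1}^T\tr\big(f(V_{t+1})X_t\big)\le d\int_\lambda^{\lambda+T/d}f(x)\,dx .
\]

\end{document}
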